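# Myopic Scheduling Attains at Least Half of the Optimal Stability Exponent over Positively Dependent Markov Fading Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study remote state estimation of multiple linear time-invariant systems over multiple on/off Markov fading channels whose previous state is known. Liu, Quevedo, Johansson, Vucetic and Li showed that a stabilizing scheduler exists if and only if $\rho_{\max}^2\lambda_\infty<1$, where $\rho_{\max}$ is the largest spectral radius of the systems and $\lambda_\infty$ depends on the channels. We ask how much of this region is retained by the myopic scheduler, which minimizes the expected error in the next slot. If the fading is positively dependent in time and frequency, we prove that it is stable whenever $\rho_{\max}^4\lambda_\infty<1$. The power four is sharp for two independent channels, and without positive dependence no power suffices. For independent channels with non-negative memory, a scalar equation gives a number $r$ with $r^2\le\lambda_\infty\le r$, whereas deciding the exact condition is #P-hard. For log-supermodular fading, the underlying square-root bound on outage probabilities extends to every feedback delay and to acknowledgement-only feedback.

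## I. Introduction

### A. Motivation

A wireless monitoring system often has more sensors than frequency channels. In each slot, a gateway must then choose which estimates to forward and on which channels. For on/off Markov channels observed with one slot of delay, Liu *et al.* [1] showed that bounded mean-square error (MSE) is achievable exactly when $\rho_{\max}^2\lambda_\infty<1$. With $M$ channels, $\lambda_\infty$ is defined by an optimization over products of matrices with up to $2^M$ rows.

The obvious practical rule is to send the most urgent estimate on the channel most likely to be on. Since the gateway cannot influence the fading, this myopic rule may appear optimal, but it is not. A channel that tends to stay on need not be tried while it is off, because its recovery will be reported and can be used one slot later. The current slot may be better spent on a slightly worse channel.

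This note answers the following **question: how much of the stability region can the myopic scheduler lose?**

### B. Related Works

**Stability under scheduling.** For independent channels, a sufficient condition based on the best single channel was obtained in [2], and [1] gave the exact condition for correlated channels. The follow-up [3] proved that greedy selection is optimal when the *current* channel quality is known. For delayed information it again uses $\lambda_\infty$, and gives no guarantee for greedy selection. The matrices defining $\lambda_\infty$ have independently selectable rows, so the results of [4], [5] imply that a single matrix attains the minimum. Its dimension can still be exponential in $M$.

**Myopic and greedy rules.** Myopic sensing maximizes throughput over identical, independent, positively correlated channels [6]. For heterogeneous, partially observed channels it can lose a factor linear in their number, while a balanced choice of the multiplier in Whittle's relaxation [7] gives a $(2+\epsilon)$-approximation [8]. These results concern additive rewards, whereas stability depends on the probability of long outages. Our Theorem 3 adapts the balancing idea of [8] to this multiplicative setting.

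A factor of one half is classical for greedy submodular maximization under a partition constraint [9]. That result implies the acknowledgement-only case of our Theorem 5, but it does not cover rules that adapt to channel observations. Our Example 1 resembles the bad instance for greedy play in recharging bandits [10]. The hardness of general restless bandits [11] does not apply directly to uncontrolled on/off channels.

### C. Contributions

Let $\lambda_{\rm g}$ be the geometric decay rate of outage probabilities under myopic channel selection. We call $-\log\lambda_{\rm g}$ and $-\log\lambda_\infty$ the myopic and optimal *stability exponents*.

- The myopic scheduler stabilizes all systems with a given $\rho_{\max}\ge1$ if and only if $\rho_{\max}^2\lambda_{\rm g}<1$ (Theorem 1).
- Our key result is that $\lambda_{\rm g}\le\sqrt{\lambda_\infty}$ under positive dependence, for any number of channels (Theorem 2). No memoryless rule based only on the predicted loss probabilities guarantees a larger fraction of the exponent.
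- For independent channels with non-negative memory, a scalar equation determines the optimal exponent within a factor of two (Theorem 3). The exact test is #P-hard (Theorem 4).
- For log-supermodular fading, the square-root bound on outage probabilities holds under any fixed feedback schedule (Theorem 5).

To our knowledge, these are the first guarantees for the myopic scheduler relative to the exact condition of [1].

*Notations:* $\rho(\cdot)$ is the spectral radius, $\mathbf 1$ is the all-ones vector, and $\mathbb 1(\cdot)$ is the indicator. Functions on a finite set are identified with column vectors. Their products, powers and inequalities are entrywise. Binary vectors are ordered entrywise, and "decreasing" and "increasing" are meant in the weak sense.

## II. System Model

We use the model of [1], with $N$ sensors and $M<N$ channels.

### A. Local Estimation

Process $n$ obeys
$$\mathbf x_n(t+1)=\mathbf A_n\mathbf x_n(t)+\mathbf w_n(t),\qquad \mathbf y_n(t)=\mathbf C_n\mathbf x_n(t)+\mathbf z_n(t),$$
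with independent white Gaussian noises. The covariance $\mathbf W_n$ of $\mathbf w_n$ is assumed positive definite. Put $\rho_n=\rho(\mathbf A_n)$ and assume $\rho_{\max}=\max_n\rho_n\ge1$.

Sensor $n$ runs a steady-state Kalman filter with posterior error covariance $\bar{\mathbf P}_n$. If its latest delivered estimate has age $i$, the remote MSE is
$$c_n(i)=\operatorname{Tr}\zeta_n^i(\bar{\mathbf P}_n),\qquad \zeta_n(\mathbf X)=\mathbf A_n\mathbf X\mathbf A_n^\top+\mathbf W_n .$$
The function $c_n$ is increasing because $\zeta_n(\bar{\mathbf P}_n)\succeq\bar{\mathbf P}_n$, and it is bounded if $\rho_n<1$. Expanding $\zeta_n^i$ shows that for every $\epsilon>0$ there are $\eta,\kappa>0$ with
$$\eta\sum_{j=0}^{i-1}\rho_n^{2j}\le c_n(i)\le\kappa(\rho_{\max}^2+\epsilon)^i .\tag{1}$$

### B. Markov Channel

The channel state $\mathbf h(t)$ is an irreducible aperiodic Markov chain on $\mathcal S\subseteq\{0,1\}^M$ with transition matrix $\mathbf M$. A packet sent on channel $m$ in slot $t$ arrives if and only if $h_m(t)=1$. Define
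$$q_m(\mathbf h)=\mathsf{Prob}[h_m(t)=0\mid\mathbf h(t-1)=\mathbf h],\qquad q=\min_m q_m .$$

**Assumption 1 (Known Previous State).** The decision in slot $t$ may use $\mathbf h(t-1)$ but not $\mathbf h(t)$.

**Assumption 2 (No Redundancy).** In a slot, each channel carries at most one packet and each packet uses at most one channel.

These two assumptions are in force except where Theorem 5 changes the feedback. The next one is used only where stated.

**Assumption 3 (Positive Dependence).** For all decreasing $f,f':\mathcal S\to\mathbb R$,

(a) $\mathbf Mf$ is decreasing, and

(b) $\mathbf M(ff')\ge(\mathbf Mf)(\mathbf Mf')$.

Part (a) concerns time and part (b) concerns frequency. Both hold if $\mathbf h(t)=\Phi(\mathbf h(t-1),\boldsymbol\omega(t))$, where $\Phi$ is increasing and the $\boldsymbol\omega(t)$ are i.i.d. vectors with independent real entries [12]. This allows, for example, interferers that block several frequencies at once.

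A *Gilbert–Elliott channel* with parameters $(a,b)$ is off with probability $a$ after an off slot, and with probability $b$ after an on slot. It has *non-negative memory* if $b\le a$. Independent channels of this kind satisfy Assumption 3.

### C. Transmission Scheduling and Remote Estimation

The age $\phi_n(t)$ starts at $\phi_n(1)=1$. It returns to one after a delivery and otherwise grows by one. The estimator is *stable* if
$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\sum_{n=1}^N\mathsf E[c_n(\phi_n(t))]<\infty .$$

A selection vector $\mathbf v$ assigns a channel $v(\mathbf h)$ to each state. Its failure matrix is
$$[\mathbf E(\mathbf v)]_{\mathbf h,\mathbf h'}=[\mathbf M]_{\mathbf h,\mathbf h'}\,\mathbb 1(h'_{v(\mathbf h)}=0).$$
We write $\mathbf E_m$ for the constant selection $m$. By [1, Theorem 1], a stabilizing deterministic stationary policy exists if and only if $\rho_{\max}^2\lambda_\infty<1$, where
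$$\lambda_\infty=\inf_{L\ge1}\ \min_{\mathbf v_1,\dots,\mathbf v_L}\rho\big(\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)\big)^{1/L}.$$

**Definition 1 (Myopic Scheduler).** Rank the sensors by decreasing $\Delta_n(\phi_n(t))$, where $\Delta_n(i)=c_n(i+1)-c_n(1)$. Rank the channels by increasing $q_m(\mathbf h(t-1))$. Break ties by index, and match the first $M$ sensors to the channels in order.

By the rearrangement inequality, this minimizes the expected total MSE in the next slot. We call the first-ranked sensor the *leader*. It uses the channel $g(\mathbf h)=\arg\min_mq_m(\mathbf h)$. Set
$$\mathbf G=\mathbf E(\mathbf g),\qquad\lambda_{\rm g}=\rho(\mathbf G).$$

We will use the following form of the Collatz–Wielandt bounds.

**Lemma 1.** Let $V>0$. If $\mathbf E_mV\ge\alpha V$ for every $m$, then $\lambda_\infty\ge\alpha$. If $\mathbf E(\mathbf v)V\le\alpha V$, then $\lambda_\infty\le\rho(\mathbf E(\mathbf v))\le\alpha$.

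*Proof.* Each row of any $\mathbf E(\mathbf v)$ is the corresponding row of some $\mathbf E_m$. Iterate the inequalities and apply Gelfand's formula. ∎

## III. Key Results

### A. Stability Condition

**Theorem 1.** If $\rho_{\max}^2\lambda_{\rm g}<1$, the myopic scheduler is stable. Conversely, for every channel and every $\rho\ge1$ with $\rho^2\lambda_{\rm g}\ge1$, it is unstable for some collection of $N$ processes with $\rho_{\max}=\rho$.

**Theorem 2.** Under Assumption 3,
$$\lambda_\infty\le\lambda_{\rm g}\le\sqrt{\lambda_\infty}.\tag{2}$$
Hence the myopic scheduler is stable whenever $\rho_{\max}^4\lambda_\infty<1$.

In other words, if some policy can stabilize the processes with matrices $\mathbf A_n^2$, then the myopic scheduler stabilizes those with matrices $\mathbf A_n$. It needs only the one-step loss probabilities to do so.

**Example 1 (Sharpness).** Fix $a\in(0,1)$ and take independent Gilbert–Elliott channels with parameters $(a,\epsilon)$ and $(a+\epsilon,a+\epsilon)$, for small $\epsilon>0$. Channel 1 is strictly better in every state, so $\lambda_{\rm g}=a$.

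Consider instead using channel 1 after it was on, and channel 2 otherwise. On functions of $h_1$, the failure matrix of this rule acts as
$$\begin{bmatrix}(a+\epsilon)a&(a+\epsilon)(1-a)\\ \epsilon&0\end{bmatrix}.$$
Its Perron root tends to $a^2$ as $\epsilon\to0$. Lemma 1 and (2) give $\lambda_\infty\to a^2=\lambda_{\rm g}^2$. For $a=1/2$, the myopic threshold is $\rho_{\max}<\sqrt2$, while the optimal threshold approaches $2$. □

**Remark 1.** No rule that selects a channel from $(q_1,\dots,q_M)$ alone, even at random, guarantees more than half of the exponent. Given the predictions $(a,a)$, such a rule picks one of the two channels with probability at least $1/2$. Give that channel the parameters $(a,\epsilon)$ and the other $(a,a)$. Once the former is off, the rule fails $L$ times with probability at least $(a/2)^L$. As above, $\lambda_\infty\to a^2$ when $\epsilon\to0$, and $\log(a/2)/\log a^2\to1/2$ when $a\to0$.

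**Example 2 (Both Parts of Assumption 3 Are Needed).** Independent channels with parameters $(\epsilon,\frac12+\epsilon)$ and $(\frac12,\frac12)$ satisfy (b). Always using channel 1 gives $\lambda_\infty\le\epsilon$. The myopic rule uses channel 2 in state $(1,0)$, so the corresponding diagonal entry of $\mathbf G$ gives $\lambda_{\rm g}\ge\frac12(\frac12-\epsilon)$.

Next let $\mathcal S=\{(1,0),(0,1)\}$. The two states are incomparable, so (a) holds. Let $(1,0)$ always move to $(0,1)$, and let $(0,1)$ stay put with probability $0.4$. Then $\lambda_{\rm g}=0.4$. Channel 2 is never off twice in a row, so $\lambda_\infty=0$.

In neither case can $\lambda_{\rm g}$ be bounded by a fixed positive power of $\lambda_\infty$. □

### B. Independent Channels

Consider $M$ independent Gilbert–Elliott channels with $0<b_m\le a_m<1$, and let $a_*=\min_ma_m$. For $0<\beta\le a_*$, define
$$\mu_m(\beta)=\min\left\{1,\ \frac{a_m+\sqrt{a_m^2+4(1-a_m)b_m/\beta}}2\right\},\qquad\Pi(\beta)=\prod_{m=1}^M\mu_m(\beta).$$
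The function $\Pi$ is continuous and decreasing, and equals one near zero. Set $r=a_*$ if $\Pi(a_*)\ge a_*$. Otherwise let $r$ be the unique root of $\Pi(r)=r$.

**Theorem 3.** For these channels,
$$r^2\le\lambda_\infty\le\lambda_{\rm g}\le r .$$
Thus the myopic scheduler is stable if $\rho_{\max}^2r<1$, and the condition of [1] fails if $\rho_{\max}r\ge1$.

The number $r$ is found by bisection, with $O(M)$ operations per step. Since $r\le a_*$, the test includes the condition $\rho_{\max}^2a_*<1$ of [2] and [1, Corollary 1] for these channels.

**Example 3.** For sixteen channels with parameters $(0.9,0.01)$, we obtain $r\approx0.204$. Theorem 3 certifies stability for $\rho_{\max}<2.21$, whereas the condition of [2] stops at about $1.054$. Direct evaluation of $\lambda_\infty$ would involve $65{,}536$ channel states. □

The exact boundary is much harder to locate.

**Theorem 4.** Given a rational $\rho_{\max}$ and independent Gilbert–Elliott channels with rational parameters $\frac14\le b_m\le a_m\le\frac34$, deciding whether $\rho_{\max}^2\lambda_\infty<1$ is #P-hard under polynomial-time Turing reductions.

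*Proof.* See the Appendix. ∎

### C. Delayed and Partial Feedback

A stronger form of positive dependence allows us to drop Assumption 1 and the Markov property. Fix a horizon $L$, and let $X=(h_m(t))_{m\le M,\,t\le L}$ have a strictly positive law $p$ satisfying
$$p(x\wedge y)\,p(x\vee y)\ge p(x)\,p(y)\quad\text{for all }x,y.\tag{3}$$
This is log-supermodularity, also called MTP$_2$. It holds for the channels of Section III-B when they start independently.

Let $\mathcal R_1\subseteq\mathcal R_2\subseteq\cdots$ be deterministic sets of coordinates of $X$. In slot $t$, a rule knows $X$ on $\mathcal R_t$ and the outcomes of its own earlier transmissions, and it transmits on one channel. This covers any fixed delay, periodic reports, and acknowledgements alone ($\mathcal R_t=\emptyset$). The myopic rule minimizes the conditional loss probability.

**Theorem 5.** Let $F$ be the probability that the myopic rule fails in all $L$ slots. Let $F^*$ be the smallest such probability over all rules with the same feedback. Under (3), $F\le\sqrt{F^*}$.

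### D. Proof of Theorem 1

*1) Necessity.* Let process 1 be scalar with $\mathbf A_1=\rho$, and let $\mathbf A_n=\mathbf 0$ for $n\ge2$. Then $\Delta_n=0$ for $n\ge2$, so sensor 1 is always the leader. If $\boldsymbol\pi$ is the stationary channel law, then
$$\lim_{t\to\infty}\mathsf{Prob}[\phi_1(t)>L]=\boldsymbol\pi^\top\mathbf G^L\mathbf 1\ge\pi_{\min}\lambda_{\rm g}^L .$$
By (1) and Fatou's lemma,
$$\liminf_{t\to\infty}\mathsf E[c_1(\phi_1(t))]\ge\eta\,\pi_{\min}\sum_{L\ge0}(\rho^2\lambda_{\rm g})^L=\infty .$$

*2) Sufficiency.* Let $\mathbf G_z=\mathbf G+z(\mathbf M-\mathbf G)$. By continuity of the spectral radius, we can choose $\epsilon>0$, $z\in(0,1)$, $\alpha>\rho(\mathbf G_z)$, and then an integer $W$, such that
$$(\rho_{\max}^2+\epsilon)\,\alpha\,z^{-N/W}<1.\tag{4}$$

Only sensors with $\rho_n\ge1$ need attention. Fix one. Since $c_n(i)\to\infty$, there is $W'$ such that $\Delta_n(i)>\max_{n'}\Delta_{n'}(W)$ for all $i\ge W'$.

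Let $K$ count the slots $s\in\{t-L,\dots,t-1\}$ in which channel $g(\mathbf h(s-1))$ is on. In each of these slots the leader is updated. Suppose that $\phi_n(t)\ge W'+L$. Then $\phi_n\ge W'$ throughout the interval, so the leader always has age greater than $W$. Each sensor is therefore updated as leader at most $L/W+1$ times, and $K\le N(L/W+1)$.

On the other hand,
$$\mathsf E[z^K\mid\mathbf h(t-L-1)=\mathbf h]=(\mathbf G_z^L\mathbf 1)(\mathbf h)\le C\alpha^L$$
for a constant $C$. Markov's inequality gives
$$\mathsf{Prob}[\phi_n(t)\ge W'+L]\le Cz^{-N}\big(\alpha z^{-N/W}\big)^L .$$
Together with (1) and (4), this bounds $\mathsf E[c_n(\phi_n(t))]$ uniformly in $t$. ∎

### E. Proof of Theorem 2

The first inequality in (2) holds by definition. For the second, we compare every selection sequence and the myopic rule with the functions
$$f_0=\mathbf 1,\qquad f_l=q\cdot\mathbf Mf_{l-1}.$$
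The indicator $\mathbb 1(h_m=0)$ is decreasing. By Assumption 3(a), so are $q_m$ and $q$. By induction, every $f_l$ is non-negative and decreasing.

*1) Arbitrary selections.* Assumption 3(b) gives
$$\mathbf E_mf_{l-1}=\mathbf M\big(\mathbb 1(h_m=0)f_{l-1}\big)\ge q_m\cdot\mathbf Mf_{l-1}\ge f_l$$
for every $m$. Hence $\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)\mathbf 1\ge f_L$ for every selection sequence.

*2) Myopic selection.* The myopic choice fails with probability exactly $q$. The Cauchy–Schwarz inequality therefore gives $(\mathbf Gf)^2\le q\cdot\mathbf M(f^2)$ for every $f$. By induction, $(\mathbf G^L\mathbf 1)^2\le f_L$.

Combining the two bounds yields
$$\mathbf E(\mathbf v_1)\cdots\mathbf E(\mathbf v_L)\mathbf 1\ge(\mathbf G^L\mathbf 1)^2 .\tag{5}$$
Let $\mathbf B$ be any product of $L$ failure matrices. Applying (5) to $j$ repetitions of it gives $\|\mathbf B^j\|_\infty\ge\|\mathbf G^{jL}\|_\infty^2\ge\lambda_{\rm g}^{2jL}$. Thus $\rho(\mathbf B)^{1/L}\ge\lambda_{\rm g}^2$, which proves (2). The stability claim follows from Theorem 1. ∎

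### F. Proof of Theorem 3

Write $\mu_m=\mu_m(r)$. Put $\nu_m=b_m/(r\mu_m)$ if $b_m<r$, and $\nu_m=1$ otherwise. The definition of $\mu_m$ shows that $\mu_m<1$ exactly when $b_m<r$, and that
$$\mu_m=a_m+(1-a_m)\nu_m,\qquad0<\nu_m\le1 .$$

*1) Lower bound.* Take $V(\mathbf h)=\prod_i\nu_i^{h_i}$. By independence, $\mathbf E_mV/V$ is a product of one factor per channel.

- An unused channel $i$ contributes $\mu_i$ if it was off, and $(b_i+(1-b_i)\nu_i)/\nu_i\ge1\ge\mu_i$ if it was on.
- The used channel $m$ contributes $a_m\ge r\mu_m$ if it was off, and $b_m/\nu_m\ge r\mu_m$ if it was on.

Lemma 1 gives $\lambda_\infty\ge r\Pi(r)\ge r^2$.

*2) Upper bound.* If $r=a_*$, then $q\le a_*$ gives $\lambda_{\rm g}\le r$. Assume therefore that $r=\Pi(r)<a_*$.

Relabel the channels so that $b_1\le\dots\le b_M$, preserving the order of ties. Let $1,\dots,k$ be those with $b_m<r$. Define $U(\mathbf h)=r\nu_j$ if $j$ is the first on channel among these, and $U(\mathbf h)=1$ if none of them is on. We claim that
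$$\mathbf E_mU\le q_m\,r/\mu_m\quad\text{for every }m.\tag{6}$$

Fix the previous state. Let $S_l$ be the expectation of $U$ at the next state, given that channel $m$ and channels $1,\dots,l-1$ are off in it. Let $\Pi_l=\prod_{i\ge l,\,i\ne m}\mu_i$, so that $\Pi_l\ge r$. We prove $S_l\le\Pi_l$ by backward induction, starting from $S_{k+1}=\Pi_{k+1}=1$. At $l=m$, neither side changes. For $l\ne m$, using $q_l\le a_l$,
$$S_l=q_lS_{l+1}+(1-q_l)r\nu_l\le\Pi_{l+1}\big(q_l+(1-q_l)\nu_l\big)\le\Pi_{l+1}\mu_l=\Pi_l .$$
Since $\Pi_1=r/\mu_m$, this proves (6).

If one of the first $k$ channels is on, the myopic rule selects the first such channel $j$, because $b_j<r<a_*$. Then (6) gives $\mathbf GU\le b_jr/\mu_j=rU$. Otherwise $U=1$, and $q_m\le a_m\le\mu_m$ gives $\mathbf GU\le rU$ again. By Lemma 1, $\lambda_{\rm g}\le r$. ∎

### G. Proof of Theorem 5

A *pattern* assigns values to some coordinates of $X$. Write $\alpha\preceq\beta$ if the domain of $\alpha$ contains that of $\beta$, $\alpha\le\beta$ on the domain of $\beta$, and $\alpha$ is zero on its remaining coordinates.

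We use the following result [13], [14]. If two laws on a finite Boolean lattice satisfy $p_1(x\wedge y)p_2(x\vee y)\ge p_1(x)p_2(y)$ for all $x,y$, then they have a coupling $Y_1\le Y_2$. For $\alpha\preceq\beta$, this applies to $p_1=p(\cdot\mid\alpha)$ and $p_2=p(\cdot\mid\beta)$. Indeed, if $x$ agrees with $\alpha$ and $y$ with $\beta$, then $x\wedge y$ agrees with $\alpha$ and $x\vee y$ with $\beta$, so (3) gives the hypothesis.

For a pattern $\beta$ whose domain contains $\mathcal R_t$, let $F_t(\beta)$ be the conditional probability that the myopic rule, knowing $\beta$, fails in slots $t,\dots,L$. Define $F_t^*$ likewise for an optimal rule. We show by backward induction that
$$F_t^*(\alpha)\ge F_t(\beta)^2\quad\text{whenever }\alpha\preceq\beta.\tag{7}$$
Both sides equal one at $t=L+1$.

Let $i$ be the coordinate chosen by the optimal rule at $\alpha$, and $j$ the one chosen by the myopic rule at $\beta$. Put
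$$u=p(X_j=0\mid\beta)\le p(X_i=0\mid\beta).$$
We may assume $u>0$. Then neither pattern assigns the value one to $i$ or $j$. The coupling result gives $p(X_i=0\mid\alpha)\ge u$. Adding $X_i=0$ to $\alpha$ preserves $\alpha\preceq\beta$, so also $p(X_j=0\mid\alpha,X_i=0)\ge u$. Hence
$$p(X_i=X_j=0\mid\alpha)\ge u^2 .$$

Add $X_i=X_j=0$ to $\alpha$, and add $X_j=0$ to $\beta$. The new patterns are still ordered. Couple their conditional laws monotonically and reveal the coordinates in $\mathcal R_{t+1}$. This produces random patterns $\alpha'\preceq\beta'$.

Now restrict the failure event of the optimal rule to $\{X_j=0\}$. Giving that rule the extra information $X_j=0$ cannot increase its optimal failure probability. Therefore
$$F_t^*(\alpha)\ge u^2\,\mathsf E[F_{t+1}^*(\alpha')]\ge u^2\,\mathsf E[F_{t+1}(\beta')^2]\ge\big(u\,\mathsf E[F_{t+1}(\beta')]\big)^2=F_t(\beta)^2 .$$
This proves (7). Take $t=1$ and $\alpha=\beta$, average over the values on $\mathcal R_1$, and apply Jensen's inequality. ∎

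## IV. Conclusions

Under positively dependent fading, myopic scheduling retains at least half of the optimal stability exponent. This fraction is sharp, and no positive fraction is guaranteed without positive dependence. For independent channels with non-negative memory, a scalar equation certifies the same fraction, while the exact stability test is #P-hard.

Our hardness proof uses exponentially small stability margins, so it does not exclude good approximations. We leave open whether a polynomial-time scheduler that uses the full channel model can guarantee a fraction greater than one half for independent channels.

## Appendix: Proof of Theorem 4

Symbols introduced here are local to this proof.

### A. The Counting Problem

Given positive integers $s_1,\dots,s_d$, define
$$S(x)=\sum_js_j(1-2x_j)\quad(x\in\{0,1\}^d),\qquad f(y)=2^{-d}\sum_x\max\{y,S(x)\}.$$
Counting the solutions of $S(x)=y$ is a form of the #P-complete counting version of subset sum [15]. For integer $y$, this count equals $2^d[f(y+1)-2f(y)+f(y-1)]$, and $2^df(y)$ is an integer. By bisection, it suffices to decide whether $f(y)>z$, where $y$ is an integer and $z$ is an odd multiple of $2^{-d-1}$.

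Below, the constants in $O(\cdot)$ are independent of $\delta$ and at most exponential in a fixed polynomial of the input length. Take $\delta=2^{-\ell}$, where $\ell$ is a sufficiently large polynomial in that length. Set
$$k=4\ell,\qquad\theta=2^{-k}=\delta^4,\qquad\tau=\theta^3 .$$
Choose rationals $\delta_j\ge\delta/2$ with $\delta_j^2=\delta^2s_j+O(\delta^3)$. We use the following channels, where $\omega=O(1)$ is chosen later.

| Type | Number | $a$ | $b$ |
|---|---|---|---|
| pool | $k$ | $\frac12+2\tau$ | $\frac12$ |
| data | $d$ | $\frac12+\tau+\delta_j$ | $\frac12+\tau$ |
| special | $1$ | $\frac34$ | $\frac12-\tau\theta\omega$ |

### B. Linearization

In a given state, call a channel *cheap* unless it is an off data channel or the off special channel. A cheap channel has loss probability $\frac12+\tau c$. Here $c=0$ for an on pool channel, $c=2$ for an off pool channel, $c=1$ for an on data channel, and $c=-\theta\omega$ for the on special channel. Every other channel has loss probability at least $\frac12+\delta/2$.

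Let $\mathbf K_m$ be the stochastic matrix that sets channel $m$ to off and moves the others independently, with their probabilities at $\tau=0$. Define $\mathcal BH=\min_{m\text{ cheap}}(c+\mathbf K_mH)$. Suppose that $H$ and a constant $\gamma$ are $O(1)$ and satisfy
$$\mathcal BH=H+\theta\gamma+O(\theta^2).\tag{8}$$
For $V=\mathbf 1+2\tau H$, the minimum of $\mathbf E_mV$ is attained at a cheap channel. Since $M\tau=O(\theta^2)$,
$$\min_m\mathbf E_mV=\tfrac12+\tau\mathcal BH+O(M\tau^2)=\big(\tfrac12+\tau\theta\gamma+O(\tau\theta^2)\big)V .$$
Lemma 1 then gives
$$\lambda_\infty=\tfrac12+\tau\theta\gamma+O(\tau\theta^2).\tag{9}$$

### C. Construction of $H$

Let $\mathbf Q$ be the transition matrix of the data state $x$ at $\tau=0$. A bar denotes a mean under its stationary law. The rows of $\mathbf Q$ differ by $O(\delta)$ in total variation, so $\mathbf Q$ contracts the oscillation (maximum minus minimum) of a function by a factor $O(\delta)$.

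Put $R(x)=1+\mathbb 1(x=0)$, and let $D$ solve
$$D=\tfrac12\mathbf QR-\tfrac14\mathbf QD+\max\{\omega,\tfrac12\mathbf QD\}.\tag{10}$$
The right side is a $\frac14$-contraction in $D$, so the solution is unique and $O(1)$. Set $\gamma=\frac32\bar R-\frac14\bar D$. The Poisson equation
$$\gamma+u_0=\tfrac32\mathbf QR+\mathbf Qu_0-\tfrac14\mathbf QD$$
has a solution $u_0=O(1)$. Put $u_1=u_0-D$. By (10),
$$\gamma+u_1=\mathbf QR+\mathbf Qu_0-\max\{\omega,\tfrac12\mathbf QD\}.$$

Call a state *empty* if all pool channels are off, and let $i\in\{0,1\}$ be the state of the special channel. Define $H_0=\theta u_i(x)$ on non-empty states and $H_0=(1-i)R(x)$ on empty states.

Under $\mathbf K_m$, the next state is empty with probability $2\theta$ if $m$ is a pool channel, and with probability $\theta$ otherwise. Thus $\mathbf K_mH_0=O(\theta)$. In a non-empty state, only an on pool channel or the on special channel can attain the minimum in $\mathcal BH_0$. Up to $O(\theta^2)$, their values are as follows.

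- If $i=0$, a pool channel gives $\theta(\frac32\mathbf QR+\mathbf Qu_0-\frac14\mathbf QD)$.
- If $i=1$, a pool channel gives $\theta(\mathbf QR+\mathbf Qu_0-\frac12\mathbf QD)$.
- If $i=1$, the special channel gives $\theta(\mathbf QR+\mathbf Qu_0-\omega)$.

Hence the residual $e=\mathcal BH_0-H_0-\theta\gamma$ is $O(\theta^2)$ on non-empty states. On empty states it is $O(\theta)$, because the smallest $c$ there equals $H_0+O(\theta)$.

Let $H=H_0+e\,\mathbb 1(\text{empty})$. This correction changes each $\mathbf K_mH_0$ by only $O(\theta^2)$, so (8) holds.

### D. Recovering $f(y)$

Data channel $j$ has stationary off probability $\pi_j=1/(2-2\delta_j)$. Its two-step off probability from $x_j$ is $\pi_j+\delta_j^2(1-x_j-\pi_j)$. Consequently $\bar R=1+\prod_j\pi_j$, and
$$\mathbf Q^2R-\bar R=2^{-d}\delta^2S+O(\delta^3).$$
Equation (10) shows in turn that $D$, $D-\frac12\mathbf QR$ and $\mathbf QD-\frac12\mathbf Q^2R$ have oscillations $O(\delta)$, $O(\delta^2)$ and $O(\delta^3)$. With $\sigma=2^{-d-2}\delta^2$, it follows that
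$$\tfrac12\mathbf QD=\tfrac12\bar D+\sigma S+O(\delta^3).$$
The stationary law is within $O(\delta)$ of uniform. Averaging (10) therefore yields
$$\tfrac34\bar D=\tfrac12\bar R+\sigma f\!\left(\frac{\omega-\bar D/2}{\sigma}\right)+O(\delta^3).\tag{11}$$

Now choose $D_0=\frac23\bar R+\frac43\sigma z$ and $\omega=\frac12D_0+\sigma y$. Writing $\bar D=D_0+\sigma t$ turns (11) into
$$\tfrac34t+f(y)-f(y-t/2)=f(y)-z+O(\delta).$$
The function $f$ is increasing and $1$-Lipschitz. So the left side has the sign of $t$ and magnitude at most $\frac54|t|$. Since $|f(y)-z|\ge2^{-d-1}$, the number $t$ has the sign of $f(y)-z$, and $|t|\ge2^{-d-2}$.

Finally, (9) gives
$$\lambda_\infty=\lambda_0-\tfrac14\tau\theta\sigma t+O(\tau\theta^2),\qquad\lambda_0=\tfrac12+\tau\theta\big(\tfrac32\bar R-\tfrac14D_0\big).$$
The term containing $t$ dominates the error, because $\theta=\delta^4$ and $\sigma=2^{-d-2}\delta^2$. Choose a rational $\rho_{\max}$ with $|\rho_{\max}^{-2}-\lambda_0|\le\tau\theta^2$. Then $\rho_{\max}^2\lambda_\infty<1$ if and only if $f(y)>z$. The instance is computable in polynomial time, and its parameters satisfy $\frac14\le b_m\le a_m\le\frac34$. ∎
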